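\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Dco}{\Delta_{\mathrm{co}}}
\newcommand{\Diso}{\Delta_{\mathrm{iso}}}
\newcommand{\Dlow}{\underline{\Delta}}

\begin{document}

\title{What Coordination and Sharing Are Worth\\ in Timely Multi-Step Update Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updates are generated at will and need $n$ sequential computation
steps on $m$ identical processors under an average power budget. We ask how
much the processors gain, in Age of Information (AoI), by working together.
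Suppose that updates have i.i.d.\ workloads and may be aborted, that idling is
free, and that partly processed updates are never copied. For every workload
distribution and power function, we prove that the minimum age over all
centrally coordinated policies, whether series, parallel or hybrid, is matched
by $2m+2$ processors that never communicate and use twice the total power.
Neither factor of two can be reduced. For power $f^\alpha$ at speed $f$,
$\alpha>1$, and a class of i.i.d.\ step workloads that includes the
exponential, we also find the minimum age for all $m$ and $n$, up to a factor
that depends on neither. For exponential steps and fixed $n$ it decays as
$m^{-\theta_n}$, with $\theta_n$ explicit and exponentially small in $n$. For
long updates, $m$ processors save only about $\log_{\alpha/(\alpha-1)}\ln m$
steps. As a consequence, with exponential steps and $\alpha=5$, matching two
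processors that share intermediate results takes a number of non-sharing
processors that is doubly exponential in $n$.
\end{abstract}

\section{Introduction}
A camera frame or a lidar scan becomes a useful status update only after a
chain of computations. An edge node with several processors can run this
chain in many ways. It can form a pipeline, or give each processor an update
of its own. It can also install a controller that watches every processor,
staggers their starts, and cancels updates that have been overtaken. All of
these designs draw on the same power supply.

Ramani, Seskar and Yates \cite{RSY} posed the problem of choosing among such
designs so as to minimize the age at a monitor. They evaluated seven policies
for two exponential steps on two processors. Their results suggest a
hierarchy. Independent parallel servers (P-SSS) improve on servers in series.
Further gains come from coordinating the servers (P-CAF) and from letting them
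share intermediate results (P-SIU). They left open the effect of waiting when
several updates are in process, of state-dependent speeds, and of general
service times.

\subsection{Coordination in Multi-Step Processing Systems}
A comparison of particular policies cannot show whether an architecture is
better or has only been given a better policy. One has to compare the optima
of whole policy classes. Dynamic programming offers little help, because the
state contains the age, the step and the attained service of every update in
the system.

We compare the two extreme classes without computing either optimum. A
\emph{coordinated} system has a controller that sees all events. It may wait,
preempt, buffer, move updates between processors and vary their speeds. In an
\emph{isolated} system, each processor works alone and hears nothing from the
other processors or from the monitor. Neither system copies a partly
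processed update.

\subsection{Age-Power Trade-off with Many Processors}
When power is convex in speed, many slow processors execute more cycles than
one fast processor. A single update cannot use those cycles, since its steps
are sequential. Many updates can, and a few of them will happen to need little
work. This luck must be found again at every step, among fewer and fewer
survivors, unless a lucky intermediate result can be copied. We quantify how
fast it runs out.

\subsection{Paper Outline and Main Contributions}
Section~\ref{sec:model} defines the minimum ages $\Dco(m,P)$ and $\Diso(m,P)$
of the two classes, for $m$ processors and power budget $P$. Throughout,
processors are identical, an idle processor draws no power, and different
updates have i.i.d.\ workloads.

Section~\ref{sec:two} proves our main result,
\[
\Diso(2m+2,\,2P)\le \Dco(m,P).
\]
It holds for any number of steps, any joint law of the step workloads and any
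power function. Each isolated processor repeats one randomized rule and rests
after each delivery. With no extra resources, isolation costs at most a
factor $2+2/m$ in age.

Section~\ref{sec:scaling} takes power $f^\alpha$ and i.i.d.\ steps whose
distribution has a power-law or sufficiently light lower tail. For unit-mean
exponential steps and $\beta=1-1/\alpha$, both minimum ages are within
constant factors of
\[
P^{-1/\alpha}\Bigl[m^{-\frac{\beta^n}{\alpha(1-\beta^n)}}
+\bigl(n-\log_{1/\beta}(1+\ln m)\bigr)^+\Bigr],
\]
uniformly in $m$ and $n$. When the second term is large and
$m\ge(\alpha+1)/2$, we find the exact leading constant of $\Dco$.

Section~\ref{sec:sharp} shows that both factors of two in the main result are
necessary. It also shows that the result fails once intermediate results may
be copied, and it gives the exponent of $m$ for every placement of copy
points. Section~\ref{sec:num} evaluates the formulas, and
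Section~\ref{sec:open} lists open problems.

\subsection{Related Work}
See \cite{survey} for a survey of AoI. For one server, optimal policies have
been characterized for waiting \cite{Sun}, for waiting with preemption
\cite{Li}, and for waiting with speed scaling under a power budget
\cite{Zhou}. For several servers, \cite{YatesLine,YatesPar} evaluate
memoryless line and parallel networks. Bedewy et al.\ \cite{Bedewy} prove
that last-generated-first-served scheduling is optimal for exponential service
and near-optimal for new-better-than-used service, with exogenous arrivals and
fixed speeds. Akar and Ulukus \cite{Akar} compare zero-wait operation of two
generate-at-will servers with a coordinated freeze/preempt policy. That paper
and \cite{RSY} are the closest to ours, and both analyze specific policies. We
know of no earlier bound on the value of coordination that covers all policies
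and workloads.

Several ideas used here have precedents. The relaxation to a single update is
in the spirit of \cite{Whittle,Guha}. Comparison against an optimum with fewer
resources follows \cite{KP}. A factor of two between memoryless and periodic
deliveries underlies the guarantees for randomized multi-source scheduling in
\cite{Kadota}. The hazard rate argument in Lemma~\ref{lem:rest} adapts a
standard one from reliability theory \cite{BP}. Restarts are analyzed in
\cite{LSZ}. Large gains from copying partial progress are known for randomized
search \cite{AV} and for online speed scaling \cite{CEP}.

\section{System Model Overview}\label{sec:model}
\subsection{Processing Speed and Power Consumption}
There are $m$ identical processors, also called servers. A fresh update can be
generated at any time at no cost. It passes through steps $1,\dots,n$ in
order, and it is delivered to the monitor when step $n$ ends. Step $i$ needs
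$C_i\in(0,\infty)$ cycles, and $C_i$ is learned only when the step ends. The
vector $(C_1,\dots,C_n)$ has an arbitrary law. The vectors of different
updates are i.i.d., even for updates generated at the same instant.

A processor at speed $f\ge0$ executes $f$ cycles per unit time and draws power
$p(f)\in[0,\infty]$. We assume only that $p$ is measurable and $p(0)=0$.
Setting $p(f)=\infty$ excludes the speed $f$, so servers of fixed speed are a
special case.

\subsection{Problem Formulation}
A \emph{coordinated policy} chooses generation times $g_1\le g_2\le\cdots$
and the speed $f_j(t)$ at which update $j$ is served. This speed is zero
before generation and after delivery, and at most $m$ speeds are positive at
any time. Decisions are measurable causal functions of all step completions
and of an independent random seed. The expected number of updates generated in
a bounded interval is finite.

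An update may be paused, moved or abandoned, but it is never copied. The class
contains every policy of \cite{RSY} except P-SIU. (Two P-CAF servers that
start on the same sample count as two updates with equal time stamps.)

An \emph{isolated policy} consists of $m$ one-processor policies with
independent seeds. Each processor generates its own updates and observes only
its own completions. Isolated policies are special coordinated policies. The
definition permits a common clock, although our construction does not use one.

The age $\Delta(t)$ is $t$ minus the latest generation time of an update
delivered by time $t$, or $t$ if there is none. Put
\[
\Delta_T=\frac1T\int_0^T\!\E\Delta(t)\,dt,\qquad
P_T=\frac1T\,\E\!\int_0^T\!\sum_j p(f_j(t))\,dt .
\]
For $0<P<\infty$, the problem is
\begin{subequations}\label{eq:problem}
\begin{alignat}{2}
&\text{minimize}&\quad&\limsup_{T\to\infty}\Delta_T\\
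&\text{subject to}&&\limsup_{T\to\infty}P_T\le P .
\end{alignat}
\end{subequations}
Its infima over the two classes are $\Dco(m,P)$ and $\Diso(m,P)$.

\subsection{Single-Update Rules}
A \emph{rule} processes one fresh update on one processor. At the start of
each step it selects a \emph{plan}, which consists of a speed profile and a
finite time limit. The selection may depend on a private seed and on the
workloads of the finished steps. If the limit expires before the step ends,
the update is dropped. One execution of a rule is an \emph{attempt}. Let $L$
be its duration, $\En$ its energy, and $I$ the indicator of delivery.

A rule and a rate $\nu\in[0,\infty)$ are \emph{$(m,P)$-feasible} if
\begin{equation}\label{eq:feas}
\nu\,\E L\le m,\qquad \nu\,\E\En\le P .
\end{equation}
Their \emph{delivery curve} is
\begin{equation}
\Lambda(y)=\nu\,\E[I\,(y-L)^+],\qquad y\ge0 .
\end{equation}
Let $\Lcal(m,P)$ be the set of these curves, and define
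\begin{align}
\Phi(\Lambda)&=\int_0^\infty(1-\Lambda(y))^+dy,\\
\Dlow(m,P)&=\inf_{\Lambda\in\Lcal(m,P)}\Phi(\Lambda).\label{eq:relax}
\end{align}
Problem \eqref{eq:relax} involves only one update, whatever the value of $m$.

Every $\Lambda$ is convex and nondecreasing, with $\Lambda(0)=0$. Hence for
$\Lambda\in\Lcal(m,P)$ and $0<c\le1$,
\begin{equation}\label{eq:scale}
c\Lambda\in\Lcal(m,cP),\qquad c\Lambda(y)\ge\Lambda(cy).
\end{equation}
If $\Lambda\not\equiv0$, there is a unique $x$ with $\Lambda(x)=1$, and
convexity gives $\Phi(\Lambda)\ge x/2$. To \emph{truncate} a rule at a time
$x$ is to drop the update if it is unfinished at that time. Truncation
preserves feasibility and leaves $\Lambda$ unchanged on $[0,x]$.

\begin{lemma}\label{lem:convex}
Every delivery curve satisfies
$\int_0^\infty e^{-2\Lambda(y)}dy\le\Phi(\Lambda)$.
\end{lemma}
\begin{IEEEproof}
Assume $\Lambda\not\equiv0$. Let $\phi$ be the inverse of $\Lambda$ on the set
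where $\Lambda>0$; it is concave. The left side minus the right side equals
\[
\int_0^\infty\phi'(u)\bigl[e^{-2u}-(1-u)^+\bigr]du .
\]
The bracket has integral zero. It changes sign once, from negative to
positive, at some $u_0>0$. Since $\phi'$ is nonincreasing, replacing
$\phi'(u)$ by the constant $\phi'(u_0+)$ can only increase the integral.
\end{IEEEproof}

\section{Coordinated Versus Isolated Servers}\label{sec:two}
\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for all $n$, $m$ and $P$, every
workload law and every power function,
\begin{equation}\label{eq:main}
\Diso(2m+2,2P)\le\Dlow(m,P)\le\Dco(m,P).
\end{equation}
Moreover,
\begin{equation}\label{eq:same}
\Dco(m,P)\le\Diso(m,P)\le\Bigl(2+\frac2m\Bigr)\Dlow(m,P).
\end{equation}
\end{theorem}

\subsection{From a Policy to a Rule}
From the viewpoint of one update, the rest of a coordinated system is a source
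of independent randomness. A lone processor can therefore simulate it.

Fix a time window of length $T$. The \emph{record} of an update generated in
the window lists its workloads and, as of the end of the window, its number of
finished steps, its energy, and its total time at positive speed. The record
of an attempt lists its workloads, its number of finished steps, $\En$ and $L$.

\begin{lemma}\label{lem:sim}
For every coordinated policy and every window of length $T$, there are a rule
and a rate $\nu$ such that, for all measurable $\varphi\ge0$,
\[
\nu\,\E\varphi(\text{record of an attempt})
=\frac1T\,\E\sum_j\varphi(\text{record of }j).
\]
The sum runs over the updates generated in the window.
\end{lemma}
\begin{IEEEproof}
Let $A_j$ be the event that update $j$ is generated in the window, and put
$\nu=\sum_j\Prob(A_j)/T$. We may assume $\nu>0$. Let $\omega_j$ consist of the
policy's seed and the workloads of all updates other than $j$. Update $j$
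receives no service before $g_j$. By causality, $g_j$ and $A_j$ are therefore
functions of $\omega_j$, which is independent of the workloads of update $j$.

The rule draws an index $J$ with $\Prob(J=j)=\Prob(A_j)/(\nu T)$, and then
draws $\omega_J$ from its law given $A_J$. It simulates the policy until the
window ends, with the real update in the role of update $J$. When a step of
that update begins, $\omega_J$ and the finished workloads determine the future
of $f_J$ for as long as the step lasts. The rule takes this profile as its
plan, with the times of zero speed deleted. Deletion changes neither the work
done nor the energy. Given $J=j$, the record of the attempt thus has the law
of the record of $j$ given $A_j$. Summing over $j$ proves the identity.
\end{IEEEproof}

Apply the lemma to $[0,T]$, and call the resulting curve $\Lambda_T$. At most
$m$ updates are in service at once, so $\Lambda_T\in\Lcal(m,P_T)$. Let
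$N(t,y)$ count the updates generated at or after $t-y$ and delivered by $t$.
An update delivered at time $d_j$ is counted for a set of times $t$ of length
$(y-(d_j-g_j))^+$, and $d_j-g_j$ is at least its time in service. Hence
\begin{equation}\label{eq:count}
\frac1T\int_0^T\E N(t,y)\,dt\le\Lambda_T(y).
\end{equation}

\begin{lemma}\label{lem:converse}
$\Dlow(m,P)\le\Dco(m,P)$.
\end{lemma}
\begin{IEEEproof}
Take a policy that meets the budget, and fix $\epsilon\in(0,1)$. For $t>y$ we
have $\Delta(t)\le y$ if and only if $N(t,y)\ge1$. Markov's inequality and
\eqref{eq:count} give
\[
\Delta_T\ge\int_0^\infty\bigl(1-y/T-\Lambda_T(y)\bigr)^+dy .
\]
With $\tilde\Lambda=\Lambda_T/(1-\epsilon)$, it follows that
\begin{align*}
\Delta_T&\ge(1-\epsilon)\int_0^{\epsilon T}(1-\tilde\Lambda(y))^+dy\\
&\ge(1-\epsilon)\min\{\Phi(\tilde\Lambda),\epsilon T/2\}.
\end{align*}
The last step uses convexity in the case $\tilde\Lambda(\epsilon T)<1$. For
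large $T$ we have $(1-\epsilon)P_T\le P$, so
$(1-\epsilon)^2\tilde\Lambda\in\Lcal(m,P)$. By \eqref{eq:scale},
$\Phi(\tilde\Lambda)\ge(1-\epsilon)^2\Dlow(m,P)$. Let $T\to\infty$ and then
$\epsilon\to0$.
\end{IEEEproof}

\subsection{From a Rule to Isolated Servers}
A processor that runs attempts back to back may deliver in bursts, and a burst
does little more for the age than one delivery. Resting after each delivery
removes this effect. Across the system, the rests occupy the equivalent of
exactly one processor.

\begin{lemma}\label{lem:rest}
Let $\Lambda\in\Lcal(m,P)$ come from a rule with $L\le x$, where
$\Lambda(x)=1$. There is a one-processor policy of average power at most
$P/(m+1)$ whose age satisfies
\begin{equation}\label{eq:tail}
\Prob(\Delta(t)>y)\le e^{-\Lambda(y)/(m+1)}\quad\text{for all }t,y\ge0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Mix in attempts that idle for time $x$ and fail, at the additional rate
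$(m-\nu\E L)/x$. This changes neither $\Lambda$ nor $\nu\E\En$, so we may
assume $\nu\E L=m$.

The processor makes i.i.d.\ attempts. After a failure it begins the next
attempt at once. After a delivery it first rests for time $x-L$. One cycle
lasts $R=L+I(x-L)\le x$, and
\[
\nu\E R=m+\Lambda(x)=m+1 .
\]
By the renewal-reward theorem, the average power is
$\E\En/\E R\le P/(m+1)$.

Delay the first attempt by a time $R_e$ with density $\Prob(R>r)/\E R$, and
note that $R_e\le x$. The cycles then form a stationary renewal process. From
any fixed time, the wait until an update generated after that time is
delivered has the law of $R_e+W+D$, with independent terms. Here $W$ is the
total duration of the failures before the first success, and $D\le x$ has the
law of $L$ given $I=1$. Therefore
\[
\Prob(\Delta(t)>y)\le H(y):=\Prob(R_e+W+D>y).
\]

Let $q=\E I$, $\lambda=q/\E R$ and $\psi(s)=\E[(1-I)e^{-sL}]$. Then
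\[
\E e^{-sW}=\frac q{1-\psi(s)},\qquad
\E e^{-sR_e}=\frac{1-\psi(s)-qe^{-sx}}{s\,\E R}.
\]
The product of these transforms is $\lambda(1-\E e^{-s(x+W)})/s$. So $R_e+W$
has density $\lambda\Prob(x+W>z)$ at $z\ge0$. Thus $H$ is absolutely
continuous, and for almost all $y$,
\[
-H'(y)=\lambda\,\Prob(D\le y<D+x+W).
\]
For $y<x$, the right side equals $\lambda\Prob(D\le y)$. For $y\ge x$, it
equals $\lambda\Prob(D+x+W>y)$, which is at least $\lambda H(y)$ because
$R_e\le x$. In both cases $-H'(y)\ge\lambda\Prob(D\le y)H(y)$. Integrating,
\[
H(y)\le e^{-\lambda\E(y-D)^+}=e^{-\Lambda(y)/(m+1)},
\]
where we used $\lambda=\nu q/(m+1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take a nonzero $\Lambda\in\Lcal(m,P)$ and truncate its rule at the point where
$\Lambda=1$. This leaves $\Phi(\Lambda)$ unchanged. Run the policy of
Lemma~\ref{lem:rest} independently on $k\le2m+2$ processors. The total power
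is at most $kP/(m+1)$, and the monitor's age is the minimum of $k$ independent
ages. With $c=k/(2m+2)$, \eqref{eq:scale} and Lemma~\ref{lem:convex} give, for
every $t$,
\begin{equation}\label{eq:unif}
\E\Delta(t)\le\int_0^\infty\! e^{-2c\Lambda(y)}dy
\le\int_0^\infty\! e^{-2\Lambda(cy)}dy\le\frac{\Phi(\Lambda)}c .
\end{equation}
The choices $k=2m+2$ and $k=m$ prove the two upper bounds on $\Diso$. The
other inequalities are Lemma~\ref{lem:converse} and the inclusion of isolated
policies among coordinated ones.
\end{IEEEproof}

\subsection{A Lower Bound for Isolated Servers}
The exponential in \eqref{eq:unif} cannot be avoided when no single processor
is likely to deliver. Fix $x>0$ and $\delta\in(0,1)$. Call a time $t>x$
\emph{sparse} if each processor has probability at most $\delta$ of
contributing to $N(t,x)$.

\begin{lemma}\label{lem:sparse}
For an isolated policy, let $\eta_T$ be the fraction of $[0,T]$ that is not
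sparse. Then
\[
\Delta_T\ge\int_0^xe^{-\Lambda_T(y)/(1-\delta)}dy-\eta_Tx .
\]
\end{lemma}
\begin{IEEEproof}
Let $t$ be sparse and $y\le x$. Let $\pi_k\le\delta$ be the probability that
processor $k$ contributes to $N(t,y)$. By independence,
\[
\Prob(\Delta(t)>y)=\prod_k(1-\pi_k)\ge e^{-\E N(t,y)/(1-\delta)} .
\]
At other times the right side exceeds the left by at most one. Average over
$t$, apply Jensen's inequality and \eqref{eq:count}, and integrate over $y$.
\end{IEEEproof}

\section{Many Servers and Many Steps}\label{sec:scaling}
In this section $p(f)=f^\alpha$ with $\alpha>1$. The step workloads are
i.i.d.\ with mean one and distribution function $F$. We assume that, as
$w\downarrow0$, one of the following holds.
\begin{itemize}
\item[(A)] $F(w)=\Theta(w^\gamma)$ for some $1\le\gamma<\alpha$. Exponential
workloads have $\gamma=1$.
\item[(B)] $F(w)=O(w^\alpha)$. Examples are constant, shifted exponential and
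log-normal workloads.
\end{itemize}
In case (A), define
\begin{equation}
\beta=1-\frac\gamma\alpha,\quad
\theta_n=\frac{\beta^n}{\alpha(1-\beta^n)},\quad
\ell=\frac{\ln(1+\ln m)}{\ln(1/\beta)} .
\end{equation}
In case (B), set $\gamma=\alpha$ and $\beta=\theta_n=\ell=0$. In both cases let
\begin{equation}
h=(n-\ell)^+,\qquad
c_\alpha=\frac\alpha{\alpha-1}\Bigl(\frac{\alpha-1}2\Bigr)^{1/\alpha}.
\end{equation}

\begin{theorem}\label{thm:scaling}
Fix $\alpha$ and $F$ as above.
\begin{itemize}
\item[(a)] For all $m,n\ge1$, both $\Dco(m,P)$ and $\Diso(m,P)$ are
\[
\Theta\bigl(P^{-1/\alpha}(m^{-\theta_n}+h)\bigr),
\]
with constants that depend only on $\alpha$ and $F$.
\item[(b)] Along any sequence of pairs $(m,n)$ with $h\to\infty$,
\[
\Dco(m,P)\ge(1-o(1))\,c_\alpha hP^{-1/\alpha}.
\]
If also $m\ge(\alpha+1)/2$, then $\Dco(m,P)\sim c_\alpha hP^{-1/\alpha}$.
\item[(c)] If $h\to\infty$ and $h/n\to0$, then
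\[
\Diso(m,P)\sim c_\alpha h\,(P/2)^{-1/\alpha}.
\]
\end{itemize}
\end{theorem}

Running a policy $c$ times faster divides its age by $c$ and multiplies its
power by $c^\alpha$. We therefore take $P=1$ in the proofs. We use two
standard facts. By Jensen's inequality, executing $w$ cycles within time $t$
costs energy at least $w^\alpha t^{1-\alpha}$. By Chernoff's bound, for fixed
$\epsilon>0$ a sum of $j$ workloads is below $(1-\epsilon)j$ with probability
$e^{-\Omega(j)}$. The second fact needs no higher moments, because workloads
are nonnegative.

\subsection{Lower Bounds}
\begin{lemma}\label{lem:thin}
There is a constant $\kappa=\kappa(\alpha,F)$ with the following property.
Take an $(m,1)$-feasible rule and rate with $L\le x$. Let $q_i$ be the
probability of finishing step $i$, and let $Q_i=\nu xq_i$. Then
\begin{equation}\label{eq:thin}
Q_i\le m^{\beta^i}(\kappa x)^{\alpha(1-\beta^i)},\qquad 1\le i\le n .
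\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose $A$ with $F(w)\le Aw^\gamma$ for all $w$. Define $w_0$ by
$Aw_0^\gamma=1/2$, and $\kappa$ by $\kappa^\gamma=2^{\gamma+1}A$.

Consider a plan that offers $w\le\infty$ cycles in total, and let
$v=\min(w,w_0)$. The plan succeeds with probability $F(w)\le2Av^\gamma$. Let
$\bar e$ and $\bar t\le x$ be its expected energy and duration. Suppose $v>0$,
and let $t$ be the time it takes to execute $v$ cycles. With probability at
least $1/2$ the workload exceeds $v$. Hence $\bar t\ge t/2$ and
$\bar e\ge v^\alpha t^{1-\alpha}/2$, so
$v^\alpha\le2^\alpha\bar e\,\bar t^{\,\alpha-1}$. Since $\gamma\ge1$, the
success probability is at most
\[
\kappa^\gamma\,\bar e^{\,1-\beta}\,\bar t^{\,\gamma-1+\beta}
\le\kappa^\gamma x^{\gamma-1}\,\bar e^{\,1-\beta}\,\bar t^{\,\beta}.
\]

The plan for step $i$ is independent of $C_i$; regard it as empty if the step
is not reached. Let $\En_i$ and $L_i$ be the energy and time spent on step
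$i$. Averaging over plans with H\"older's inequality gives
\[
Q_i\le(\kappa x)^\gamma(\nu\E\En_i)^{1-\beta}(\nu\E L_i)^\beta .
\]
Now $\nu\E\En_i\le1$ and $\nu\E L_1\le m$. For $i\ge2$ we have
$\nu\E L_i\le Q_{i-1}$. Thus $Q_i\le(\kappa x)^\gamma Q_{i-1}^\beta$, with the
convention $Q_0=m$. Since $\gamma=\alpha(1-\beta)$, induction gives
\eqref{eq:thin}.
\end{IEEEproof}

Truncate a rule at the point $x$ where $\Lambda(x)=1$. Then
$Q_n\ge\Lambda(x)=1$, so \eqref{eq:thin} gives $\kappa x\ge m^{-\theta_n}$.
Since $\Phi(\Lambda)\ge x/2$,
\begin{equation}\label{eq:low1}
\Dlow(m,1)\ge m^{-\theta_n}/(2\kappa).
\end{equation}

After about $\ell$ steps, too few updates survive for unusually small
workloads to matter. The next lemma makes this precise.

\begin{lemma}\label{lem:long}
Fix $c>0$ and $\epsilon\in(0,1)$. There are $K\ge1$ and $h_0$, independent of
$m$ and $n$, such that for $h\ge h_0$ and all $\Lambda\in\Lcal(m,1)$,
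\[
\int_0^{Kh}e^{-c\Lambda(y)}dy\ge(1-\epsilon)(2/c)^{1/\alpha}c_\alpha h .
\]
\end{lemma}
\begin{IEEEproof}
Truncate the rule at $x=Kh$, where $K$ is chosen below. Let
$i=\lfloor\ell\rfloor+1$ and $w=(1-\epsilon/2)h$. Then $m^{\beta^i}\le e$ and
$n-i\ge h-1$. Call an attempt \emph{lucky} if it finishes step $i$ and
$C_{i+1}+\dots+C_n<w$. These two events are independent. By \eqref{eq:thin},
lucky attempts contribute at most
\[
Q_i\,e^{-\Omega(h)}=O(h^\alpha)\,e^{-\Omega(h)}=o(1)
\]
to $\Lambda(y)$ for $y\le x$. Let $G(y)$ be the contribution of the other
delivered attempts. Each of these has $\En\ge w^\alpha L^{1-\alpha}$.

Put $d=w((\alpha-1)/c)^{1/\alpha}$, $\lambda=(\alpha-1)/d$ and
$G_0(y)=\lambda(y-d)^+$. From $G_0(y)\ge\lambda(y-d)$ and $z-1\ge\ln z$,
\[
\int_0^\infty\!(y-L)^+e^{-G_0(y)}dy
\le\frac{e^{-\lambda(L-d)}}{\lambda^2}
\le\frac{(L/d)^{1-\alpha}}{\lambda^2}.
\]
Since $\nu\E\En\le1$, this yields
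\[
\int_0^\infty cG(y)\,e^{-G_0(y)}dy
\le\frac{c\,d^{\alpha-1}}{\lambda^2w^\alpha}=\frac1\lambda .
\]
The tangent inequality $e^{-cG}\ge e^{-G_0}(1+G_0-cG)$ now gives
\[
\int_0^xe^{-cG}dy\ge\int_0^xe^{-G_0}(1+G_0)\,dy-\frac1\lambda .
\]
With $x=\infty$, the right side would equal
$d+1/\lambda=(2/c)^{1/\alpha}c_\alpha w$. Both $d$ and $1/\lambda$ are fixed
multiples of $h$. A large fixed $K$ therefore makes the right side at least
$1-\epsilon/4$ times that value. The lucky attempts cost a further factor
$e^{-o(1)}$.
\end{IEEEproof}

Lemma~\ref{lem:long} with $c=2$ and Lemma~\ref{lem:convex} show that
\begin{equation}\label{eq:low2}
\Dlow(m,1)\ge(1-o(1))\,c_\alpha h\qquad\text{as }h\to\infty .
\end{equation}

\subsection{The Race}
The matching rule starts slowly, drops any update that misses a short
deadline, and speeds up after each finished step. In case (A), choose
$a\in(0,1]$ with $F(w)\ge aw^\gamma$ on $[0,1]$, and let
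$b=(2^\alpha/a)^{1/\gamma}$.

\begin{lemma}\label{lem:race}
In case (A), let $r\ge1$ and $\tau=m^{-\theta_r}$, and suppose $b\tau\le1$.
There is a rule for the first $r$ steps that lasts at most $b\tau$, uses
expected energy at most $b\tau/m$, and finishes these steps with probability
exactly $1/m$.
\end{lemma}
\begin{IEEEproof}
Let $B_i=\tau^\alpha(m/\tau^\alpha)^{\beta^i}$. This sequence decreases from
$B_0=m$ to $B_r=1$, and $B_i=\tau^\gamma B_{i-1}^\beta$. Define
\[
M_i=\frac{B_i}{2^{\alpha(r-i)}},\qquad
t_i=\frac{b\tau}{2^{r-i+1}},\qquad s_i=M_{i-1}^{-1/\alpha}.
\]
Then $w_i:=s_it_i=b\tau B_{i-1}^{-1/\alpha}\le1$, and
\[
aw_i^\gamma=2^\alpha B_i/B_{i-1}=M_i/M_{i-1}.
\]

The rule first keeps the update with probability $M_0/m=2^{-\alpha r}$. Before
step $i$, it keeps the update with probability $aw_i^\gamma/F(w_i)$. It then
runs at speed $s_i$ with time limit $t_i$. By induction, step $i$ is finished
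with probability $M_i/m$, and $M_r=1$. The expected energy of step $i$ is at
most $(M_{i-1}/m)s_i^\alpha t_i=t_i/m$. Finally, $\sum_it_i\le b\tau$.
\end{IEEEproof}

Let $r$ be the largest index in $\{1,\dots,n\}$ with $bm^{-\theta_r}\le1$. We
call the resulting rule the \emph{race for $m$ processors}. If there is no
such index, and always in case (B), put $r=0$. The race then just keeps the
update with probability $1/m$. In every case it lasts at most one time unit
and uses expected energy at most $1/m$. Moreover,
\begin{equation}\label{eq:left}
n-r\le h+O(1).
\end{equation}
This is clear if $r=n$ or in case (B). Otherwise
$\beta^{r+1}\ln m\le\alpha\theta_{r+1}\ln m<\alpha\ln b$. Then
$\beta^{r+1-\ell}=\beta^{r+1}(1+\ln m)$ is bounded, which gives
\eqref{eq:left}.

\subsection{Proof of Theorem~\ref{thm:scaling}}
\emph{Part (a).} By Theorem~\ref{thm:main}, it suffices to estimate
$\Dlow(m,1)$. For $h=0$ the lower bound is \eqref{eq:low1}. For large $h$ it
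follows from \eqref{eq:low1} and \eqref{eq:low2}. If $h$ is positive and
bounded, then $\beta^n\ln m\le1$, so $m^{-\theta_n}\ge1/e$ and \eqref{eq:low1}
again suffices.

For the upper bound, suppose first that $r=n$. The race with $\nu=m/(b\tau)$
is feasible and has $\Lambda(y)\ge(y-b\tau)^+/(b\tau)$. Hence
$\Phi(\Lambda)\le\frac32b\,m^{-\theta_n}$.

If $r<n$, follow the race by running at speed one for at most $2(n-r)$ time
units. Put $z=1+2(n-r)$. This rule has $L\le z$ and $\E\En\le z/m$. By
Markov's inequality, it delivers with probability at least $1/(2m)$. With
$\nu=m/z$ we get $\Lambda(y)\ge(y-z)^+/(2z)$, so
$\Phi(\Lambda)\le2z=O(1+h)$. This suffices, because $r<n$ implies
$m^{-\theta_n}>1/b$ in case (A), and $m^{-\theta_n}=1$ in case (B).

\emph{Part (b).} The lower bound follows from \eqref{eq:low2}. For the upper
bound, we use the following sawtooth calculation. Divide time into periods of
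length $T_0$. Suppose that each period, independently with probability $q$,
generates an update that is delivered within time $S$ of the period's start.
The gaps between successful periods are geometric, so the average age is at
most
\begin{equation}\label{eq:saw}
S+T_0\Bigl(\frac1q-\frac12\Bigr).
\end{equation}

Fix $\epsilon>0$. Let $u=(\alpha-1)/2$, $w=(1+\epsilon)h$,
$T_0=u^{1/\alpha-1}w$ and $J=\lceil\sqrt h\,\rceil$. For large $h$ we have
$J\le T_0$. Reserve $\lceil u\rceil$ processors for finishing updates, which
leaves $m'=m-\lceil u\rceil\ge1$. Replacing $m$ by $m'$ changes $h$ by $O(1)$.

In the first $J$ time units of each period, each of the $m'$ processors makes
$J$ attempts at the race for $m'$ processors. This uses expected energy at
most $J$, and it leaves a survivor with probability at least $1-e^{-J}$. At
time $J$ of the period, one survivor moves to a reserved processor. There it
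runs at speed $u^{-1/\alpha}$ for at most $uT_0$ time units. This offers $w$
cycles and uses energy at most $T_0$. At most $\lceil u\rceil$ such runs
overlap.

By \eqref{eq:left} and the law of large numbers, $q\to1$. The power is at most
$1+J/T_0=1+o(1)$. By \eqref{eq:saw}, the age is at most
\[
J+uT_0+\bigl(\tfrac12+o(1)\bigr)T_0=(1+o(1))\,c_\alpha w .
\]
Slow the policy by a factor $1+o(1)$ to meet the budget, and let
$\epsilon\to0$.

\emph{Part (c).} Here $m\to\infty$. Time scaling and \eqref{eq:main} give
\[
\Diso(m,1)\le2^{1/\alpha}\Dco(\lfloor m/2\rfloor-1,1).
\]
This change of $m$ changes $h$ by $O(1)$, so (b) gives the upper bound.

For the lower bound, fix $\epsilon\in(0,1)$ and an isolated policy that meets
the budget. Take $K$ from Lemma~\ref{lem:long} with $c=1+\epsilon$. Let $x=Kh$
and $\Gamma=K/\epsilon$, and fix $\delta>0$ with $1/(1-\delta)<c$. We claim
that, far enough along the sequence, a time $t>x$ is sparse whenever the
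system's expected energy in $[t-x,t]$ is at most $\Gamma x$.

Apply Lemma~\ref{lem:sim} to one processor and this window. The rule has
$L\le x$ and is $(1,1)$-feasible with rate $\nu/\Gamma$. By \eqref{eq:thin},
the expected number of the window's updates that finish step 1 within the
window is at most $\Gamma(\kappa x)^\gamma$. So the probability of delivering
one with $C_2+\dots+C_n<n/2$ is at most
$\Gamma(\kappa x)^\gamma e^{-\Omega(n)}$. Any other contribution to $N(t,x)$
needs energy at least $(n/2)^\alpha x^{1-\alpha}$ within the window. By
Markov's inequality, this has probability at most $\Gamma(2x/n)^\alpha$. Both
bounds tend to zero, because $n\to\infty$ and $x/n\to0$. This proves the claim.

The expected window energy has integral at most $xTP_T$ over $t\in[x,T]$.
Hence $\eta_T\le P_T/\Gamma+x/T$. For large $T$, we can write
$\Lambda_T/(1-\delta)=c\Lambda$ with $\Lambda\in\Lcal(m,1)$.
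Lemmas~\ref{lem:sparse} and~\ref{lem:long} then give
\[
\liminf_{T\to\infty}\Delta_T\ge
(1-\epsilon)\Bigl(\frac2{1+\epsilon}\Bigr)^{1/\alpha}c_\alpha h-\epsilon h .
\]
Since $\epsilon$ is arbitrary, the proof is complete. \hfill\IEEEQED

\section{Sharpness and the Value of Sharing}\label{sec:sharp}
\subsection{Both Factors of Two Are Necessary}
\begin{theorem}\label{thm:sharp}
Let $1\le\rho<2$.
\begin{itemize}
\item[(a)] Take $p(f)=f^\alpha$ with any $\alpha>1$, and i.i.d.\ exponential
steps. For each integer $k\ge1$, there are $n$ and arbitrarily large $m$, with
$n$ depending on $m$, such that
\[
\Diso(m^k,\rho P)>\Dco(m,P).
\]
\item[(b)] For all large $m$, there is a two-step workload on unit-speed
servers, with no power constraint, for which $m$ coordinated servers achieve a
smaller age than the infimum for $\lfloor\rho m\rfloor$ isolated servers.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
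(a) Let $m\to\infty$ and $n=\lceil\ell+\sqrt\ell\,\rceil$, so that
$h\sim\sqrt n$. Replacing $m$ by $m^k$ changes $h$ by $O(1)$. By
Theorem~\ref{thm:scaling}(b) and (c), the ratio of the two sides tends to
$(2/\rho)^{1/\alpha}>1$.

(b) Let $p(0)=p(1)=0$, and $p=\infty$ elsewhere. Let $C_1$ be exponential with
rate $\sqrt m$, and let $C_2=1$.

The coordinated system assigns $\lceil m^{3/4}\rceil$ servers to step 1 and
the other $m'$ servers to step 2. It uses periods of length $1/m'$. The step-1
servers work on fresh updates for the first $m^{-9/8}$ time units of each
period. At least one finishes with probability at least $1-\exp(-m^{1/8})$. At
the end of that interval, one finished update starts step 2. At most $m'$
updates are in step 2 at once. By \eqref{eq:saw}, the age is at most
$1+(1+o(1))/(2m)$.

Now take $k=\lfloor\rho m\rfloor$ isolated servers and $x=1+m^{-3/4}$. A
server contributes to $N(t,x)$ only if it finishes a first step during
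$[t-x,t-1]$. It finishes first steps at rate at most $\sqrt m$. So every $t>x$
is sparse, with $\delta=m^{-1/4}$. Every delivered attempt has $L\ge1$, so
\eqref{eq:feas} gives $\Lambda_T(y)\le k(y-1)^+$. By Lemma~\ref{lem:sparse},
the age is at least $1+(1-o(1))/(\rho m)$.
\end{IEEEproof}

\subsection{Shared Intermediate Results}
Suppose there is a \emph{copy point} after step $i$. The controller may then,
at any time, create copies of any stored output of step $i$, finitely many in
expectation per bounded interval. Each copy keeps the time stamp. As in P-SIU,
it draws independent workloads for the remaining steps. Copy points cut the
$n$ steps into segments.

\begin{corollary}\label{cor:copy}
Under the assumptions of Theorem~\ref{thm:scaling}, let the longest segment
have $r$ steps, and let $m\ge n$. The minimum age over coordinated policies
with these copy points is $\Theta(P^{-1/\alpha}m^{-\theta_r})$, with constants
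that depend only on $\alpha$, $F$ and $n$.
\end{corollary}
\begin{IEEEproof}
Regard each entry into the longest segment as the generation of a fresh
$r$-step update, and put the workloads of the other segments into the seed.
This defines a coordinated policy without copying, whose age and power are no
larger. Theorem~\ref{thm:scaling}(a) gives the lower bound.

For the upper bound, give each segment $\lfloor m/n\rfloor$ processors and
power $P/n$, and run the isolated policy behind \eqref{eq:unif}. In each
segment after the first, an attempt starts from a copy of the freshest output
of the previous segment. A dummy with time stamp zero is used until one
exists. Let $\Delta^{(s)}(t)$ be the age that segment $s$ would achieve with
fresh inputs. These processes are independent. By \eqref{eq:unif} and
Theorem~\ref{thm:scaling}(a), their means are
$O(P^{-1/\alpha}m^{-\theta_r})$ uniformly in $t$. Here the term $h$ is
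absorbed, because for any segment $h\le n$, and $h>0$ forces the other term to
be at least $1/e$. The age of the output of segment $s$ satisfies
\[
A_s(t)=\Delta^{(s)}(t)+A_{s-1}\bigl(t-\Delta^{(s)}(t)\bigr),\qquad A_0=0 .
\]
By independence, $\sup_t\E A_s(t)$ is at most the sum of the bounds for
segments $1,\dots,s$.
\end{IEEEproof}

With exponential steps and a copy point after every step, P-SIU extends to $m$
processors. All work on the same step at speed $f=(P/m)^{1/\alpha}$, and all
advance when the first one finishes. The time $S$ per update is Erlang with
$n$ phases of rate $mf$. The age is
\begin{equation}\label{eq:siu}
\E S+\frac{\E S^2}{2\E S}=\frac{3n+1}2\,m^{-(1-1/\alpha)}P^{-1/\alpha}.
\end{equation}

\begin{corollary}\label{cor:double}
Take exponential steps, $\alpha=5$ and $n$ large. Suppose a coordinated policy
without copying, with power $2P$, achieves the age of two P-SIU processors
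with power $P$. Then it uses at least $\exp((5/4)^{0.3n})$ processors.
\end{corollary}
\begin{IEEEproof}
We have $c_5=\frac54\,2^{1/5}$. Theorem~\ref{thm:scaling}(b) and
\eqref{eq:siu} force $\frac54h\le(\frac34\,2^{1/5}+o(1))n$. Thus $h\le0.69n$
for large $n$, so $\ell\ge0.31n$. Finally, $1+\ln m=(5/4)^\ell$.
\end{IEEEproof}

\section{Numerical Evaluation}\label{sec:num}
We evaluate the formulas at $\alpha=5$, the value used in \cite{RSY}. Time
scaling turns \eqref{eq:main} into
\[
\Diso(2m+2,P)\le2^{1/5}\,\Dco(m,P)\le1.15\,\Dco(m,P).
\]
So for every workload law, $2m+2$ isolated processors come within $15\%$ of the
best coordinated system of $m$ processors at the \emph{same} total power.

Table~\ref{tab:theta} lists the exponent $\theta_n$ for exponential steps. It
also lists the factor $2^{1/\theta_n}$ by which $m$ must grow to halve
$m^{-\theta_n}$. By Corollary~\ref{cor:copy}, a system with copy points obeys
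the column of its longest segment. Copying after every step gives the first
column for every fixed $n$.

\begin{table}[t]
\centering
\caption{Return on additional processors (exponential steps, $\alpha=5$)}
\label{tab:theta}
\begin{tabular}{ccccccc}
\toprule
$n$&1&2&3&4&5&10\\
\midrule
$\theta_n$&0.800&0.356&0.210&0.139&0.097&0.024\\
$2^{1/\theta_n}$&2.4&7.0&27&148&1225&$3.3\times10^{12}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Open Problems: A Discussion}\label{sec:open}
Ramani et al.\ ask when power should be counted as wasted. The race shows that
discarded work is a poor criterion. Fix $n$ and let $m\to\infty$ in case (A).
A delivered update has used energy at most $b\tau/M_{n-1}$, where
$M_{n-1}=2^{-\alpha}\tau^{-\gamma/\beta}\to\infty$. Deliveries occur at rate at
most $1/(b\tau)$. This order-optimal design therefore spends a vanishing share
of its budget on updates that reach the monitor. We have not determined the
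minimum age when discarded work has a budget of its own.

Theorem~\ref{thm:scaling} does not give the leading constant when $h$ is
bounded. Nor do we know the best additive term in $2m+2$, or the best factor in
\eqref{eq:same} for a given $\alpha$.

Finally, our proofs use free idling and independent workloads across updates.
Static power would penalize large numbers of slow processors. Correlation
between the workloads of nearby samples would let one processor learn from
another, and this may raise the value of coordination.

\section{Conclusion}
We compared whole classes of policies for multi-step update processing on
identical processors with i.i.d.\ updates and free idling. As long as partial
results are not copied, any gain from pipelining, feedback or central control
can also be obtained by $2m+2$ isolated processors with twice the power, and
both factors of two are necessary. Copying has a larger effect. For exponential
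steps and power $f^\alpha$, it changes the exponent with which the age falls as
processors are added.

\end{document}
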